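# Robust Fritz John Conditions at a Worst-Case Scenario without Subdifferential Closedness: A Line Type Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask when a weakly robust efficient solution of a Lipschitz multiobjective problem satisfies Fritz John conditions with subgradients taken at the solution itself and at one worst-case scenario per constraint. Concavity in the uncertain parameter and uniform Lipschitz continuity in the decision variable do not suffice, contrary to a theorem of Chen, Köbis and Yao. Suppose that these two properties hold on relative neighborhoods of the uncertainty sets, and that the parameter derivatives up to order $q\in\{0,1,\dots,\infty\}$ are jointly continuous. We prove the conditions, with Michel–Penot subdifferentials, whenever the constraints at the solution have line type at most $q$ as functions of the parameter. No convexlikeness, Clarke regularity or closedness of subdifferential mappings is assumed. The criterion is exact: every concave $C^q$ function that violates it yields a counterexample, after restriction to a segment and subtraction of an affine function. Kuhn–Tucker conditions follow under a scenario-wise constraint qualification, and strong duality under generalized convexity in addition.

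**Keywords** Robust nonsmooth multiobjective optimization · Robust optimality conditions · Michel–Penot subdifferential · Line type · Robust duality

**Mathematics Subject Classification** 90C29 · 90C46 · 49J52

## 1 Introduction

Robust optimization requires a decision to be feasible for every value of an uncertain parameter in a prescribed set [1]. The resulting problem usually has infinitely many constraints. It is therefore useful to know when its solutions satisfy the multiplier rule of an ordinary problem, obtained by fixing the parameter at a worst-case value.

Lee and Son [2] proved such a rule for Lipschitz constraints that are concave in the parameter. They assumed Clarke regularity and joint upper semicontinuity of the partial subdifferential. Lee and Lee [3] treated several objectives. Chuong [4] dispensed with concavity and regularity by taking closed convex hulls of limiting subgradients over the worst-case scenarios, but kept a closedness assumption on the subdifferential mapping. This approach was carried to Asplund spaces in [5] and to problems with several set constraints in [6]. Recently, Mashkoorzadeh and Movahedian [7] considered differences of tangentially convex functions whose directional derivatives are semicontinuous in the parameter.

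For general supremum functions, the estimates of Clarke [8, Sect. 2.8], Mordukhovich and Nghia [9] and Pérez-Aros [10] use subgradients at nearby points and nearby or nearly active indices. They become pointwise under conditions such as equicontinuous subdifferentiability [9]. Similar conditions occur in envelope theorems [11], which can fail without them [12]. All these conditions control how the derivative in the *decision variable* varies with the parameter.

Chen, Köbis and Yao [13, Theorem 3.1] stated a one-scenario rule with no such condition. Assuming uniform Lipschitz continuity, concavity in the parameter and convexlikeness, they asserted that a weakly robust efficient solution $\bar x$ admits a scenario $\bar v$ and multipliers $(\lambda,\mu)\in(Q^*\times\mathbb R^m_+)\setminus\{0\}$ with

$$0\in\partial f(\bar x)^\top\lambda+\partial_xg(\bar x,\bar v)^\top\mu,\qquad \mu^\top g(\bar x,\bar v)=0. \tag{1}$$

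Their proof applies a formula from [2] without its regularity and semicontinuity hypotheses. Example 2.1 below shows that the assertion is false.

This paper gives an exact criterion for smoothness in the *parameter* to restore (1). The criterion concerns the order of contact of the graph of $g_i(\bar x,\cdot)$ with its tangent lines. For example, consider constraints that are concave and uniformly Lipschitz near the uncertainty set, with jointly continuous parameter derivatives up to order $q$.

- If $g_i(\bar x,v)=-v^4$, then (1) holds for $q=4$ and can fail for $q=3$.
- If $q=\infty$, then (1) holds when $g_i(\bar x,\cdot)$ is real-analytic and can fail otherwise.

The positive results hold with the Michel–Penot subdifferential [14], which is contained in Clarke's and was used for deterministic multiplier rules by Ioffe [15]. They cover problems in which closedness fails. They can also reject nonoptimal points that pass every Fritz John test admitting limits of subgradients from nearby scenarios (Example 3.1). We know of no earlier criterion of this kind.

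Several ingredients are classical. Fixed point proofs of minimax statements go back to von Neumann and Kakutani [16], and we use a selection theorem of Uspenskij [17]. Line type and the associated subspaces are adapted from the study of convex hypersurfaces of finite type [18,19]. Combining a growth condition with a gradient bound for a perturbation is standard in stability theory [20, Sect. 4.4].

Section 2 contains definitions and auxiliary results. Section 3 establishes the optimality conditions, and Sect. 4 proves that the criterion is exact. Section 5 gives a consequence for Mond–Weir-type duality, and Sect. 6 concludes.

## 2 Preliminaries

Let $Q\ne\mathbb R^k$ be a closed convex cone in $\mathbb R^k$ with nonempty interior, and let $Q^*$ be its dual cone. Let $V_i\subseteq\mathbb R^{n_i}$, $i=1,\dots,m$, be nonempty compact convex sets, and put $V=\prod_iV_i$. Let $f:\mathbb R^n\to\mathbb R^k$ be locally Lipschitz, and let $g_i:\mathbb R^n\times V_i\to\mathbb R$ be upper semicontinuous in the second argument. The uncertain problem is

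$$\min f(x)\quad\text{s.t.}\quad g_i(x,v_i)\le0,\quad i=1,\dots,m, \tag{UCMOP}$$

and its robust counterpart imposes the constraints for all $v\in V$. Put

$$\varphi_i(x)=\max_{v\in V_i}g_i(x,v),\qquad V_i(x)=\operatorname*{argmax}_{v\in V_i}g_i(x,v),\qquad F=\{x:\varphi_i(x)\le0,\ i=1,\dots,m\}.$$

For a fixed $\bar x\in F$, let $I=\{i:\varphi_i(\bar x)=0\}$ and $W_i=V_i(\bar x)$.

**Definition 2.1** A point $\bar x\in F$ is a *local weakly robust efficient solution* iff $f(x)-f(\bar x)\notin-\operatorname{int}Q$ for all $x\in F$ near $\bar x$. It is a *properly robust efficient solution* iff it minimizes $\lambda^\top f$ over $F$ for some $\lambda\in\operatorname{int}Q^*$.

For a locally Lipschitz function $\ell$, we write $\partial\ell$ for the Clarke subdifferential. The Michel–Penot derivative and subdifferential are

$$\ell^\diamond(x;e)=\sup_y\limsup_{t\downarrow0}\frac{\ell(x+ty+te)-\ell(x+ty)}t,\qquad \partial^\diamond\ell(x)=\{\xi:\xi^\top e\le\ell^\diamond(x;e)\ \ \forall e\}.$$

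One has $\partial^\diamond\ell(x)\subseteq\partial\ell(x)$, and $\partial^\diamond\ell(x)=\{\nabla\ell(x)\}$ whenever $\ell$ is differentiable at $x$ [14]. The set in (1) is $\sum_j\lambda_j\partial f_j(\bar x)+\sum_i\mu_i\partial_xg_i(\bar x,\bar v_i)$.

We use the local form of Assumption A of [13]. For a neighborhood $N$ of $\bar x$ and a convex set $U$ of parameters, it reads:

**(A1)** There is $L>0$ with $|g_i(x,v)-g_i(x',v)|\le L\|x-x'\|$ for all $x,x'\in N$ and $v\in U$.

**(A2)** The function $g_i(x,\cdot)$ is concave on $U$ for all $x\in N$.

*Throughout, every $g_i$ satisfies (A1) on $V_i$.* The remaining hypotheses of [13, Theorem 3.1] are (A2) on $V_i$ and the convexity of the sets $f(\mathbb R^n)+Q$ and $(\max_i\varphi_i)(\mathbb R^n)+\mathbb R_+$. Both sets are automatically convex if $k=1$ and $Q=\mathbb R_+$.

**Example 2.1** Let $n=k=m=1$, $Q=\mathbb R_+$, $V=[-1,1]$, $f(x)=x$ and

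$$g(x,v)=x+\min\{2v,\,3x^--v\}+2(x^--1)^+,$$

where $s^\pm=\max\{\pm s,0\}$. Conditions (A1) and (A2) hold globally. The maximum over $v$ is attained at $\min\{x^-,1\}$ and equals $|x|$. Hence $F=\{0\}$, and $\bar x=0$ is a solution.

In (1), $\mu=0$ would force $\lambda=0$. So $\mu>0$, and complementarity gives $\bar v=0$. But $g(x,0)=x$ near $0$, so $\lambda+\mu=0$, which is impossible. Thus [13, Theorem 3.1] fails even for piecewise affine data.

**Definition 2.2** Let $q\in\{0,1,\dots,\infty\}$. The function $g_i$ is *$C^q$-admissible* at $\bar x$ iff there are a neighborhood $N$ of $\bar x$ and a convex set $U_i\supseteq V_i$, open in the affine hull of $V_i$, such that:

- $g_i$ is defined on $N\times U_i$ and satisfies (A1) and (A2) on $U_i$;
- its partial derivatives in $v$ of all finite orders $l\le q$ exist and are continuous on $N\times U_i$.

Derivatives are taken within the affine hull. For $q=0$ the second requirement follows from the first. No derivative in $x$ is involved.

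**Definition 2.3** Let $h$ be a concave $C^q$ function on a relatively open convex set $U$. It has *line type at most $q$* at $w\in U$ iff the following holds for every direction $e$ parallel to $U$: if the derivatives of $s\mapsto h(w+se)$ at $0$ of all finite orders $l$ with $2\le l\le q$ vanish, then this function is affine near $0$.

For $q\le1$ the premise is always satisfied. The property is preserved by adding affine functions and by restricting to affine subspaces.

**Lemma 2.1** *Let $h$ have line type at most $q$ at $w$. Let $\zeta$ be a supergradient of $h$ at $w$, and put $B(z)=h(w)+\zeta^\top z-h(w+z)$ for $z$ parallel to $U$.*

(i) *If $q\le1$, then $B=0$ near $0$.*

(ii) *If $2\le q<\infty$, there are a subspace $E$ and $c,r>0$ such that*

$$B(a)=0,\qquad B(a+b)\ge c\|b\|^q\qquad(a\in E,\ b\in E^\perp,\ \|a+b\|\le r).$$

(iii) *If $q=\infty$, then $h$ has line type at most $q'$ at $w$ for some finite $q'\ge2$.*

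*Proof* The function $B$ is convex and nonnegative, and $B(0)=0$. If it is affine near $0$ on each line of a subspace, then it vanishes near $0$ on each of these lines. Applying convexity to a basis, it vanishes near $0$ in that subspace. This proves (i).

For finite $l$ with $2\le l\le q$, let $E_l=\{e:B(se)=o(|s|^l)\text{ as }s\to0\}$. This is a subspace, because

$$0\le B(s(e+e'))\le\tfrac12B(2se)+\tfrac12B(2se').$$

By Taylor's formula, $E_l$ consists of the directions along which the derivatives of orders $2,\dots,l$ vanish. If $q=\infty$, the decreasing sequence $(E_l)$ is eventually constant, which proves (iii).

For (ii), take $E=E_q$. Then $B$ vanishes near $0$ in $E$. For a unit vector $e\in E^\perp$, the Taylor polynomial $P_e(s)=\sum_{l=2}^q\alpha_l(e)s^l$ of $B(se)$ is nonzero. By compactness, $\sum_l|\alpha_l(e)|\ge c_1>0$ for all such $e$. Equivalence of norms on polynomials of degree at most $q$ gives

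$$\max_{0\le\sigma\le s}|P_e(\sigma)|\ge c_2\sum_l|\alpha_l(e)|s^l\ge c_1c_2s^q\qquad(0<s\le1).$$

We have $B(\sigma e)=P_e(\sigma)+o(\sigma^q)$ uniformly in $e$, and $B(\sigma e)$ is nonnegative and nondecreasing for $\sigma\ge0$. Hence $B(se)\ge c_3s^q$ for small $s>0$, uniformly in $e$. Finally, $b/2$ is the midpoint of $a+b$ and $-a$, so $B(a+b)\ge2B(b/2)$. □

The next lemma is the main estimate. It says that moving the scenario slightly away from a worst-case value gains nothing to first order.

**Lemma 2.2** *Let $g_i$ be $C^q$-admissible at $\bar x$, and let $g_i(\bar x,\cdot)$ have line type at most $q$ at $w\in W_i$. Then*

$$\limsup_{\substack{x\to\bar x,\ x\ne\bar x\\ v\to w,\ v\in V_i}}\frac{g_i(x,v)-g_i(x,w)}{\|x-\bar x\|}\le0. \tag{2}$$

*Proof* Put $h=g_i(\bar x,\cdot)$. By Lemma 2.1(iii) we may assume $q<\infty$. Take $B,E,r$ from that lemma, with $E$ the whole space of directions if $q\le1$. Shrink $r$ so that the closed ball of radius $r$ about $w$ lies in $U_i$.

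If (2) fails, there are $\varepsilon>0$, $x_j\to\bar x$ and $v_j\to w$ in $V_i$ such that

$$g_i(x_j,v_j)-g_i(x_j,w)\ge\varepsilon t_j,\qquad t_j:=\|x_j-\bar x\|>0.$$

Put $u_j(z)=g_i(x_j,w+z)-h(w+z)$, so that $|u_j|\le Lt_j$. Write $z_j=v_j-w=a_j+b_j$ with $a_j\in E$ and $b_j\in E^\perp$. Since $w$ maximizes $h$ on $V_i$,

$$\varepsilon t_j\le\varepsilon t_j+h(w)-h(v_j)\le u_j(z_j)-u_j(0)\le2Lt_j. \tag{3}$$

On the ball of radius $r$ in $E$, the function $h(w+\cdot)$ is affine, so $u_j$ is concave. For $a_j\ne0$ this gives

$$u_j(a_j)-u_j(0)\le\frac{\|a_j\|}r\Big(u_j(0)-u_j\big(-ra_j/\|a_j\|\big)\Big)\le\frac{2L\|a_j\|}r\,t_j. \tag{4}$$

The last bound also holds for $a_j=0$, and it is $o(t_j)$. If $q\le1$, then $z_j=a_j$ and (4) contradicts (3).

Let $q\ge2$. Optimality of $w$ gives $\nabla h(w)^\top z_j\le0$. Hence $B(z_j)\le h(w)-h(v_j)\le2Lt_j$ by (3), and Lemma 2.1(ii) yields $\|b_j\|\le Ct_j^{1/q}$.

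We use the Landau–Kolmogorov inequality

$$|\psi'(0)|\le C_q\big(\tau^{-1}\|\psi\|_\infty+\tau^{q-1}\|\psi^{(q)}\|_\infty\big),\qquad\psi\in C^q[0,\tau].$$

It follows by applying equivalence of norms to the Taylor polynomial of degree $q-1$, which is bounded on $[0,\tau]$ by $\|\psi\|_\infty+\tau^q\|\psi^{(q)}\|_\infty$.

Let $\eta_j$ be the largest absolute value of a $q$th derivative of $u_j$ along a unit direction, over $\|z\|\le r$. Joint continuity gives $\eta_j\to0$. Fix $K>0$ and apply the inequality along segments of length $\tau=Kt_j^{1/q}$. For large $j$ we obtain

$$\sup_{\|z\|\le r/2}\|\nabla u_j(z)\|\le C_q\,t_j^{1-1/q}\big(L/K+\eta_jK^{q-1}\big).$$

Multiplying by $\|b_j\|$ gives

$$\limsup_j\frac{|u_j(z_j)-u_j(a_j)|}{t_j}\le\frac{CC_qL}K.$$

Since $K$ is arbitrary, $u_j(z_j)-u_j(a_j)=o(t_j)$. Together with (4), this contradicts (3). □

We next introduce a derivative that lets the scenario move. For $i\in I$, $w\in W_i$ and $y\in\mathbb R^n$, put

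$$D_i(y,w)=\inf_{\delta>0}\ \sup\Big\{\frac{g_i(\bar x+ty,v)}t:\ 0<t<\delta,\ v\in V_i,\ \|v-w\|<\delta\Big\}.$$

Since $g_i(\bar x,v)\le0=g_i(\bar x,w)$, we have $|D_i(y,w)|\le L\|y\|$. The function $D_i$ is positively homogeneous and $L$-Lipschitz in $y$. By its definition it is upper semicontinuous in $w$, and hence in $(y,w)$. The function

$$p_i(e,w)=\sup_y\,[D_i(y+e,w)-D_i(y,w)]$$

is finite and sublinear in $e$. It is therefore the support function of a nonempty compact convex set $T_i(w)$.

**Lemma 2.3** *Let $i\in I$ and $w\in W_i$.*

(i) *If (2) holds, then $T_i(w)\subseteq\partial_x^\diamond g_i(\bar x,w)$.*

(ii) *If the mapping $(x,v)\mapsto\partial_xg_i(x,v)$ is closed at $(\bar x,w)$, then $T_i(w)\subseteq\partial_xg_i(\bar x,w)$.*

*Proof* (i) By (2), $D_i(y,w)=\limsup_{t\downarrow0}g_i(\bar x+ty,w)/t$. A difference of upper limits is at most the upper limit of the differences. Hence $p_i(e,w)\le g_i(\cdot,w)^\diamond(\bar x;e)$.

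(ii) In the same way,

$$D_i(y+e,w)-D_i(y,w)\le\limsup_{t\downarrow0,\ v\to w}\frac{g_i(\bar x+ty+te,v)-g_i(\bar x+ty,v)}t.$$

By Lebourg's mean value theorem [8, Theorem 2.3.7], the quotient equals $\xi^\top e$ for a Clarke subgradient $\xi$ of $g_i(\cdot,v)$ at a point between the two arguments. These subgradients are bounded, and their cluster points lie in $\partial_xg_i(\bar x,w)$. So $p_i(\cdot,w)$ is at most the support function of that set. □

The last lemma is the case of Uspenskij's selection theorem in which the domain is compact and finite-dimensional.

**Lemma 2.4** ([17]) *Let $W$ be a compact subset of a Euclidean space, and let $\Omega$ be open in $W\times\mathbb R^n$. If every fiber $\Omega(w)=\{y:(w,y)\in\Omega\}$ is nonempty and contractible, then there is a continuous map $y:W\to\mathbb R^n$ with $y(w)\in\Omega(w)$ for all $w$.*

## 3 Robust Optimality Conditions of (UCMOP)

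We begin with a rule in terms of the sets $T_i$. Its hypotheses are weaker than those of [13, Theorem 3.1].

**Theorem 3.1** *Let $\bar x$ be a local weakly robust efficient solution. For $i\in I$, let $g_i(x,\cdot)$ be quasiconcave on $V_i$ for all $x$ near $\bar x$. Then there exist $\bar v_i\in W_i$ and $(\lambda,\mu)\in(Q^*\times\mathbb R^m_+)\setminus\{0\}$, with $\mu_i=0$ for $i\notin I$, such that*

$$0\in\partial^\diamond(\lambda^\top f)(\bar x)+\sum_{i\in I}\mu_iT_i(\bar v_i).$$

*Proof* We treat the objective as one more uncertain constraint. Fix $e_0\in\operatorname{int}Q$ and put

$$V_0=\{\lambda\in Q^*:\lambda^\top e_0=1\},\qquad g_0(x,\lambda)=\lambda^\top(f(x)-f(\bar x)).$$

The set $V_0$ is nonempty, compact and convex. Extend the notation of Sect. 2 to the index $0$. Then $W_0=V_0$, and $\varphi_0(x)<0$ if and only if $f(x)-f(\bar x)\in-\operatorname{int}Q$. Since $f$ is Lipschitz near $\bar x$, the function $g_0$ satisfies (A1) and (2). Thus $T_0(\lambda)\subseteq\partial^\diamond(\lambda^\top f)(\bar x)$ by Lemma 2.3(i).

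Let $I_0=I\cup\{0\}$ and $W=\prod_{i\in I_0}W_i$, a compact convex set. It suffices to find $w\in W$ with

$$0\in\operatorname{conv}\bigcup_{i\in I_0}T_i(w_i). \tag{5}$$

Indeed, (5) means $0\in\sum_i\alpha_iT_i(w_i)$ for some convex weights $\alpha_i$. We then take $\lambda=\alpha_0w_0$, and $\mu_i=\alpha_i$, $\bar v_i=w_i$ for $i\in I$. For $i\notin I$ any $\bar v_i\in W_i$ will do.

Suppose that (5) fails for every $w\in W$. The set

$$\Omega=\{(w,y)\in W\times\mathbb R^n:D_i(y,w_i)<0\ \ \forall i\in I_0\}$$

is open. For each $w$, separation gives a vector $e$ with $p_i(e,w_i)<0$ for all $i\in I_0$. Then $e\in\Omega(w)$. Moreover, for $y\in\Omega(w)$ and $\tau\in[0,1]$,

$$D_i((1-\tau)y+\tau e,w_i)\le(1-\tau)D_i(y,w_i)+\tau p_i(e,w_i)<0.$$

So $\Omega(w)$ is star-shaped, and hence contractible. Lemma 2.4 provides a continuous selection $y(\cdot)$.

Let $\pi$ be the Euclidean projection onto $W$. For $i\in I_0$ and $x$ near $\bar x$, the sets $V_i(x)$ are nonempty, compact and convex. The mapping $V_i(\cdot)$ has closed graph there: if $x_j\to x$ and $V_i(x_j)\ni v_j\to v$, then upper semicontinuity and (A1) give

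$$g_i(x,v)\ge\limsup_jg_i(x,v_j)=\lim_j\varphi_i(x_j)=\varphi_i(x).$$

For small $t>0$, Kakutani's theorem [16] therefore yields a fixed point of the mapping

$$v\mapsto\prod_{i\in I_0}V_i\big(\bar x+t\,y(\pi v)\big)\qquad\text{on }\prod_{i\in I_0}V_i.$$

Choose $t_j\downarrow0$ and corresponding fixed points $v^j$ converging to some $w$. Put $y_j=y(\pi v^j)$ and $x_j=\bar x+t_jy_j$. Then $x_j\to\bar x$, so $w\in W$ and $y_j\to y(w)$. For $i\in I_0$, (A1) gives

$$\limsup_j\frac{\varphi_i(x_j)}{t_j}=\limsup_j\frac{g_i(\bar x+t_jy_j,v_i^j)}{t_j}\le D_i(y(w),w_i)<0.$$

The inactive constraints hold near $\bar x$ by continuity. For large $j$ we thus have $x_j\in F$ and $f(x_j)-f(\bar x)\in-\operatorname{int}Q$, a contradiction. □

**Remark 3.1** By Lemma 2.3(ii), Theorem 3.1 gives (1) under the customary closedness assumption, without the regularity required in [2,3]. Its proof does not need the separating vector $e$ to work at neighboring scenarios. This is what allows closedness to be dropped in the next theorem.

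**Theorem 3.2** (Fritz John-type robust necessary optimality conditions) *Let $\bar x$ be a local weakly robust efficient solution. For each $i\in I$, suppose that there is $q_i\in\{0,1,\dots,\infty\}$ such that $g_i$ is $C^{q_i}$-admissible at $\bar x$ and $g_i(\bar x,\cdot)$ has line type at most $q_i$ at every point of $W_i$. Then there exist $\bar v_i\in W_i$ and $(\lambda,\mu)\in(Q^*\times\mathbb R^m_+)\setminus\{0\}$ such that*

$$0\in\partial^\diamond(\lambda^\top f)(\bar x)+\sum_{i=1}^m\mu_i\,\partial_x^\diamond g_i(\bar x,\bar v_i),\qquad\mu_ig_i(\bar x,\bar v_i)=0\quad(i=1,\dots,m). \tag{6}$$

*In particular, (1) holds.*

*Proof* Lemmas 2.2 and 2.3(i) give $T_i(w)\subseteq\partial_x^\diamond g_i(\bar x,w)$ for all $i\in I$ and $w\in W_i$. So (6) follows from Theorem 3.1. It implies (1) because $\partial^\diamond\subseteq\partial$ and $\partial(\lambda^\top f)(\bar x)\subseteq\sum_j\lambda_j\partial f_j(\bar x)$. □

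**Corollary 3.1** *A local weakly robust efficient solution $\bar x$ satisfies (6) if each active constraint has one of the following properties:*

(i) *it is $C^0$-admissible, and $g_i(\bar x,\cdot)$ is affine on $U_i$;*

(ii) *it is $C^2$-admissible, and $g_i(\bar x,\cdot)$ has a negative definite Hessian on $W_i$;*

(iii) *it is $C^q$-admissible, and $g_i(\bar x,\cdot)$ is a polynomial of degree at most $q$ on $U_i$;*

(iv) *it is $C^\infty$-admissible, and $g_i(\bar x,\cdot)$ is real-analytic on $U_i$.*

*Proof* In each case the line type condition is immediate from Definition 2.3. □

The compact convex sets $V_i$ are arbitrary here. Except in case (ii), the worst-case scenario need not be unique.

**Theorem 3.3** (Kuhn–Tucker-type robust necessary optimality conditions) *In addition to the hypotheses of Theorem 3.2, suppose that for each $w\in\prod_{i\in I}W_i$ there is $e\in\mathbb R^n$ with*

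$$g_i(\cdot,w_i)^\diamond(\bar x;e)<0\qquad\forall i\in I. \tag{7}$$

*Then (6) holds with $\lambda\ne0$. If $\bar x$ is a properly robust efficient solution, then (6) holds with $\lambda\in\operatorname{int}Q^*$.*

*Proof* If $\lambda=0$, then $\mu\ne0$ and $0=\sum_{i\in I}\mu_i\xi_i$ with $\xi_i\in\partial^\diamond_xg_i(\bar x,\bar v_i)$. Taking the inner product with the vector $e$ given by (7) for $\bar v$ yields $0<0$.

If $\bar x$ minimizes $\tilde\lambda^\top f$ over $F$ with $\tilde\lambda\in\operatorname{int}Q^*$, apply the first assertion to this scalar objective and divide by its positive multiplier. □

**Remark 3.2** The direction in (7) may depend on the scenario. The Slater condition used in [13, Theorem 3.2] cannot replace (7). This is shown by $f(x)=x$ and $g(x,v)=-x^3$ at $\bar x=0$.

**Example 3.1** Let $Q=\mathbb R_+$, $V=[-1,1]$, $\bar x=0$, $f(x)=x$ and

$$g(x,v)=x-v^2+|x|-|x|^{1+v^2}\qquad(|x|<1,\ |v|<2).$$

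This function is $5$-Lipschitz in $x$, and $\partial_v^2g\le-2+2|x|\ln(1/|x|)<0$. Its $v$-derivatives are jointly continuous, because $|x|\ln^l(1/|x|)\to0$ for every $l$. So $g$ is $C^\infty$-admissible, and $g(0,v)=-v^2$ is analytic.

We have $\partial_xg(0,0)=\{1\}$. For $v\ne0$, both the Clarke and the limiting subdifferential of $g(\cdot,v)$ at $0$ equal $[0,2]$. The closedness assumptions of [2–4] therefore fail. Also, any Fritz John condition that admits limits of subgradients as $v\to0$ is satisfied with $\lambda=0$.

In contrast, (6) reads $\lambda+\mu=0$. So Theorem 3.2 shows that $0$ is not a local solution. Indeed, $\max_{v\in V}g(x,v)=x$ near $0$.

## 4 Exactness of the Line Type Condition

We first turn suitable perturbations of a concave function into problems for which (1) fails.

**Lemma 4.1** *Let $J$ be a bounded interval, and let $S\subseteq J$ be a compact interval containing $0$. Let $h$ be continuous and concave on $J$, with $h(0)=0=\max_Sh$. Suppose that for $0<t\le t_0$ there are continuous functions $u_t:J\to\mathbb R$ and points $v_t\in S$ such that $h+u_t$ is concave and, for a constant $C$,*

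$$u_t(0)=0,\qquad\sup_J|u_t|\le Ct,\qquad(h+u_t)(v_t)\ge t,\qquad\lim_{t\downarrow0}v_t=0. \tag{8}$$

*Then there is a problem with $n=3$, $k=1$, $m=2$, $Q=\mathbb R_+$ and $V_1=V_2=S$ such that:*

- *(A1) and (A2) hold on $J$, and $g_i(0,\cdot)=h$;*
- *$\bar x=0$ is a global solution at which (1) fails.*

*If $h$ and $u_t$ are $C^q$, and $u_t^{(l)}\to0$ uniformly for each finite $l\le q$, then the $v$-derivatives of $g_i$ of these orders are jointly continuous.*

*Proof* Put $t_j=4^{-j}t_0$ for $j\ge0$. Let $\omega_j$ be the continuous function that equals $1$ on $[t_j/4,t_j]$, vanishes outside $]t_j/8,2t_j[$, and is affine on the two remaining intervals. For $i=1,2$, define

$$R_i(s,v)=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\omega_j(s)\,u_{t_j}(v).$$

For each $s$, at most one term is nonzero. Hence $h+R_i(s,\cdot)$ is a convex combination of $h$ and one function $h+u_{t_j}$, and is concave. Since $\omega_j$ is $(8/t_j)$-Lipschitz, $R_i$ is $8C$-Lipschitz in $s$. Also $R_i(s,0)=0$ and $R_i(0,v)=0$.

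The function

$$\rho(z)=\sup_j\big(|v_{t_j}||z|-t_j/4\big)^+$$

is convex and Lipschitz. Each term vanishes near $0$, and $v_{t_j}\to0$. Hence $\rho(z)=o(|z|)$ and $\partial\rho(0)=\{0\}$.

For $x=(s,z_1,z_2)$ and $\sigma=\min\{s,t_0\}$, set

$$f(x)=-s,\qquad g_i(x,v)=h(v)+R_i(\sigma,v)-\frac\sigma2+z_iv+\rho(z_i).$$

These functions satisfy (A1) and (A2), and $g_i(0,\cdot)=h$. The assertion about derivatives holds because the sums are locally finite for $s\ne0$, and their $v$-derivatives tend to $0$ uniformly as $s\to0$.

The origin is feasible. If $s>0$, choose $j$ with $\sigma\in[t_j/4,t_j]$, and choose $i\equiv j\pmod2$. Then

$$g_i(x,v_{t_j})\ge t_j-\frac{t_j}2-|z_i||v_{t_j}|+\Big(|z_i||v_{t_j}|-\frac{t_j}4\Big)>0.$$

So every feasible point has $s\le0$, and the origin is a global solution.

Suppose that (1) holds. Its $z_i$-component reads $\mu_i\bar v_i=0$. Thus $\bar v_i=0$ whenever $\mu_i>0$. Since $\partial_xg_i(0,0)=\{(-\frac12,0,0)\}$, the $s$-component gives $\lambda+(\mu_1+\mu_2)/2=0$. All multipliers vanish, a contradiction. □

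Let $O$ be an open convex subset of a Euclidean space, and let $h:O\to\mathbb R$ be concave and $C^q$. Denote by $\mathcal P_q(h)$ the class of all problems (UCMOP), each with a distinguished local weakly robust efficient solution $\bar x$, such that for every $i$:

- $g_i$ is $C^q$-admissible at $\bar x$, with $V_i\subseteq U_i\subseteq O$;
- $g_i(\bar x,\cdot)-h$ is affine on $U_i$.

The dimensions $n,k,m$ are arbitrary, and the sets $V_i$ need not be full-dimensional.

**Theorem 4.1** (Line type criterion) *For each $q\in\{0,1,\dots,\infty\}$, the following are equivalent:*

(a) *$h$ has line type at most $q$ at every point of $O$;*

(b) *the conclusion (6) holds for every problem in $\mathcal P_q(h)$;*

(c) *the conclusion (1) holds for every problem in $\mathcal P_q(h)$.*

*Proof* Theorem 3.2 and its proof give (a)⇒(b)⇒(c). Suppose that (a) fails at $w$ along a direction $e\ne0$. We construct a problem in $\mathcal P_q(h)$ that violates (1).

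*Step 1: reduction to a segment.* Choose $\delta>0$ with $w+[-2\delta,2\delta]e\subseteq O$. Put $J=\,]-2\delta,2\delta[$ and $S=[-\delta,\delta]$, and identify $v\in J$ with $w+ve$. Subtract an affine function from $h(w+ve)$ to obtain a concave function $H$ whose value and right derivative at $0$ are zero. Then $H\le0$, and $H$ is not affine on any neighborhood of $0$. Moreover, $H^{(l)}(0)=0$ for all finite $l\le q$.

Let $\kappa$ be the right derivative of $-H$. It is nondecreasing and right-continuous, with $\kappa(0)=0$. The measure $d\kappa$ gives positive mass to every neighborhood of $0$.

*Step 2: moving the curvature to one side.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $]-2,2[$. Fix a smooth nondecreasing function $\beta$ that equals $0$ on $]-\infty,\frac12]$ and $1$ on $[1,\infty[$. For $0<\theta\le\delta/2$, put

$$M_-=\int_{]-2\theta,0]}\chi(s/\theta)\,d\kappa(s),\qquad M_+=\int_{]0,2\theta[}\chi(s/\theta)\,d\kappa(s),\qquad M=M_-+M_+>0.$$

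Let $\gamma(v)=\beta(v/\theta)$ if $M_-\ge M_+$, and $\gamma(v)=1-\beta(-v/\theta)$ otherwise. Define

$$a(v)=\int_{J\cap]-\infty,v]}\chi(s/\theta)\,d\kappa(s)-M\gamma(v),\qquad u(v)=\int_0^va(s)\,ds,\qquad t=\frac{M\theta}4.$$

We have $|a|\le M$, and $a(v)=0$ for $|v|\ge2\theta$. Hence $u(0)=0$ and $|u|\le2M\theta=8t$. The right derivative of $H+u$ is $a-\kappa$. It is nonincreasing, because $\chi\le1$ and $\gamma$ is nondecreasing. So $H+u$ is concave.

For $|v|\le\theta/2$, the integral in $a(v)$ equals $M_-+\kappa(v)$. On this interval, $H+u$ is therefore linear. Its slope is $M_-\ge M/2$ in the first case and $-M_+\le-M/2$ in the second. Consequently,

$$(H+u)(\theta/2)\ge t\quad\text{or}\quad(H+u)(-\theta/2)\ge t.$$

As a function of $\theta$, the number $t$ is continuous and positive, and it tends to $0$ with $\theta$. Every small $t>0$ is thus attained at some $\theta_t$, and $\theta_t\to0$ as $t\to0$. The corresponding functions $u_t$ and points $v_t=\pm\theta_t/2$ satisfy (8) for $H$.

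*Step 3: smoothness.* For $q=0$, uniform convergence $u_t\to0$ is already known. Let $1\le q<\infty$. Then $u$ is $C^q$, and Taylor's formula gives $H^{(l)}(v)=o(|v|^{q-l})$ for $l\le q$. Hence

$$\sup|u'|\le M\le\kappa(2\theta)-\kappa(-2\theta)=o(\theta^{q-1}).$$

If $q\ge2$, then $u''(v)=-\chi(v/\theta)H''(v)-M\gamma'(v)$. Leibniz's rule gives $\sup|u^{(l)}|=o(\theta^{q-l})$ for $2\le l\le q$. So all derivatives of $u_t$ up to order $q$ tend to $0$ uniformly. If $q=\infty$, this argument applies to every finite order.

Lemma 4.1 now yields a problem in $\mathcal P_q(h)$ for which (1) fails. □

**Remark 4.1** For $q\le1$, condition (a) says that $h$ is affine. Thus every nonaffine concave function gives rise to a counterexample to [13, Theorem 3.1]. For $h(v)=-v^{2r}$ on $\mathbb R$, with $r$ a positive integer, the rule holds throughout $\mathcal P_q(h)$ exactly when $q\ge2r$. For $h(v)=-e^{-1/v^2}$ near $0$, with $h(0)=0$, it fails in $\mathcal P_\infty(h)$.

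The next example shows that (A1) is needed beyond the uncertainty set in Definition 2.2, even for analytic dependence on the parameter.

**Example 4.1** In Lemma 4.1 take $J=S=[0,1]$, $h=0$, $t_0=\frac12$ and

$$u_t(v)=2t(1-t^v),\qquad v_t=\frac1{\log_2(1/t)}.$$

Then (8) holds with $C=2$, so (1) fails. The resulting formulas for $g_i$ are concave and analytic in $v$ on $]-\frac12,2[$. All their $v$-derivatives are jointly continuous there, and $g_i(0,\cdot)=0$. The only hypothesis of Theorem 3.2 that is violated is that (A1), which holds on $[0,1]$, should hold on a neighborhood of it.

## 5 Mond–Weir-Type Robust Duality of (UCMOP)

In this section every $g_i(\cdot,v)$ is locally Lipschitz on $\mathbb R^n$. The dual problem of [13] is

$$\begin{aligned}\max\ f(y)\quad\text{s.t.}\quad&0\in\partial f(y)^\top\lambda+\partial_xg(y,v)^\top\mu,\quad\mu^\top g(y,v)=0,\\&v\in V,\quad\lambda\in Q^*\setminus\{0\},\quad\mu\in\mathbb R^m_+.\end{aligned}\tag{MWRD}$$

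Following [13], call $(f,g)$ *type II generalized convex* at $y$ iff, for all $x\in F$, $v\in V$, $A\in\partial f(y)$ and $B\in\partial_xg(y,v)$, there is $d\in\mathbb R^n$ with

$$f(x)-f(y)-Ad\in Q,\qquad-g(y,v)-Bd\in\mathbb R^m_+.$$

Here the rows of $A$ and $B$ are Clarke subgradients of the components. The strong duality theorem of [13] depends on the necessary conditions stated there. Theorem 3.3 supplies a valid replacement.

**Theorem 5.1** (Strong duality) *Under the hypotheses of Theorem 3.3, there are $\bar v,\bar\lambda,\bar\mu$ such that $(\bar x,\bar v,\bar\lambda,\bar\mu)$ is feasible for (MWRD). Suppose also that $(f,g)$ is type II generalized convex at $y$ for every dual feasible point $(y,v,\lambda,\mu)$. Then no dual feasible point satisfies $f(y)-f(\bar x)\in\operatorname{int}Q$.*

*Proof* Feasibility follows from Theorem 3.3. The rest is the weak duality argument of [13]. For a dual feasible point, choose $A,B$ with $\lambda^\top A+\mu^\top B=0$, and take $d$ as above for $x=\bar x$. Then

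$$\lambda^\top(f(\bar x)-f(y))\ge\lambda^\top Ad=-\mu^\top Bd\ge\mu^\top g(y,v)=0.$$

Since $\lambda\in Q^*\setminus\{0\}$, this excludes $f(y)-f(\bar x)\in\operatorname{int}Q$. □

## 6 Conclusions

Concavity and uniform Lipschitz continuity do not by themselves give a robust multiplier rule at a fixed worst-case scenario. For $C^q$-admissible constraints, line type at most $q$ gives the rule with Michel–Penot subdifferentials and without any closedness assumption. This condition is also necessary when the rule is required for all uncertainty sets and all affine modifications of the given function. Our counterexamples use segments as uncertainty sets. We have not determined the exact criterion for one prescribed uncertainty set, where its boundary geometry may also matter.
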